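# A centroid algorithm and two-sided complexity bounds for common fixed points of generalized demimetric mappings in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many evaluations a deterministic algorithm needs to approximate a common fixed point of finitely many generalized demimetric mappings in a smooth reflexive Banach space, when a solution is known to lie in a bounded closed convex set $K$. Let $f_k$ be the largest scale at which $k$ functionals of norm at most one shatter $K$. For every $p\in(0,1)$, the cost of reaching residual $\varepsilon$ lies between $c\sum_k\log_+(f_k/2\varepsilon)$ and $1+C_p\sum_k\log(1+(f_k/\varepsilon)^p)$. The constants depend on neither the set nor the space. The two bounds agree up to constants when $k^\alpha f_k$ is almost decreasing for some $\alpha>1$. The upper bound fails for $p>1$, and the cost can reach the power $4/3$ of the metric entropy of $K$, up to logarithms. We give applications to systems of monotone inclusions in Hilbert spaces. We also show that, in every Banach space, fat-shattering characterizes all polynomial rates faster than $1/n$ for Lipschitz convex minimization.

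*2020 Mathematics Subject Classification.* Primary: 47H05, 47H10; Secondary: 90C60, 52A23.

*Key words and phrases.* Generalized demimetric mappings, inclusion problem, oracle complexity, fat-shattering, Wills functional.

## 1. Introduction

Variational inequalities, feasibility problems and many inverse problems can be written as common fixed point problems. In applications the unknown is often a function that is known to be smooth or to have a prescribed shape. It is natural to ask how much this knowledge reduces the work of finding it.

Let $X$ be a smooth real Banach space with duality mapping $J$. We recall a definition of Kawasaki and Takahashi [10, 22].

**Definition 1.1.** Let $\zeta\ne0$. A mapping $T:X\to X$ with a fixed point is *$\zeta$-generalized demimetric* if
$$\zeta\langle z-x,J(z-Tz)\rangle\ge\|z-Tz\|^2\qquad(z\in X,\ x\in\operatorname{Fix}T).$$

In a Hilbert space, Eslamian and Kamandi [6] considered the problem
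$$\text{find }x\in\Omega:=\bigcap_{i=1}^m\operatorname{Fix}T_i\cap\bigcap_{i=1}^m(A_i+B_i)^{-1}(0).\tag{1}$$
Here $T_i$ is generalized demimetric with $I-T_i$ demiclosed at zero, $A_i$ is monotone and Lipschitz, and $B_i$ is maximal monotone. Building on Tseng [23] and Gibali and Thong [7], they proved strong convergence of an inertial viscosity method. Their theorem gives no rate.

Each evaluation of a generalized demimetric mapping produces a half-space containing its fixed points. In dimension $d$, the center of gravity method of Levin and Newman therefore needs $O(d\log(1/\varepsilon))$ evaluations; see [17]. The question is what replaces this bound for an infinite-dimensional set.

For Lipschitz convex minimization, Srebro and Sridharan [20] bounded the complexity from below by the fat-shattering dimension. Sridharan [21, Section 10.1.2, Q3] asked whether this dimension determines the complexity. Recently, Bullins, Guzmán, Martínez-Rubio and Molina [4] obtained general upper bounds through the larger *sequential* fat-shattering dimension. Their method reaches the rate $1/n$ but does not go below it. For efficient algorithms on $\ell_p$-balls, see [12, 14].

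Throughout, $K\subset X$ is nonempty, bounded, closed and convex, and $B^*$ is the unit ball of $X^*$.

**Definition 1.2.** The *shattering number* $f_k=f_k(K)$ is the supremum of all $a\ge0$ for which there are $g_1,\dots,g_k\in B^*$ such that the image of $K$ under $\Gamma=(g_1,\dots,g_k)$ contains a translate of $[0,a]^k$.

Thus $\operatorname{diam}K=f_1\ge f_2\ge\cdots$, and $k\mapsto f_k$ is the inverse of the ordinary fat-shattering dimension. Put
$$S_p(\varepsilon)=\sum_{k\ge1}\log\bigl(1+(f_k/\varepsilon)^p\bigr).$$

Consider finite families of $\zeta_i$-generalized demimetric mappings $T_i$ that have a common fixed point in $K$, with each $I-T_i$ demiclosed at zero. Set
$$\operatorname{res}(z)=\max_i\|z-T_iz\|/|\zeta_i|.$$
An algorithm knows $K$, $\varepsilon$ and the $\zeta_i$, and evaluates the family at successively chosen points of $X$. Let $N(K,\varepsilon)$ be the least $n$ for which some deterministic algorithm always has a point with $\operatorname{res}(z)\le\varepsilon$ among its first $n$ queries.

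Our main result is that, if $X$ is smooth and reflexive and $0<p<1$, then
$$c\sum_{k\ge1}\log_+\frac{f_k}{2\varepsilon}\ \le\ N(K,\varepsilon)\ \le\ 1+C_pS_p(\varepsilon).\tag{2}$$
Here $c>0$ is absolute and $C_p$ depends only on $p$. In particular, $f_k\asymp k^{-\alpha}$ with $\alpha>1$ gives $N(K,\varepsilon)\asymp\varepsilon^{-1/\alpha}$, with no logarithmic loss. The algorithm is a center of gravity method for a log-concave measure built from an extremal Euclidean norm.

Section 4 applies the method to (1) and to convex minimization. It answers Sridharan's question affirmatively for polynomial rates faster than $1/n$, when subgradients range over $B^*$. Section 5 shows that (2) fails for $p>1$. It also shows that neither metric entropy nor sequential fat-shattering dimension, at a scale proportional to $\varepsilon$, bounds $N(K,\varepsilon)$ up to logarithmic factors.

We count evaluations only, and make no claim about arithmetic cost. The case $p=1$ remains open.

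## 2. Preliminaries

We write $|\cdot|$ for a Euclidean norm, $B_2^k$ for the unit ball of $\mathbb R^k$, and $P_I$ for the projection onto the coordinates in $I$. Cubes are parallel to the axes. A zero-dimensional set has volume one. The least number of translates of $B$ that cover $A$ is $\operatorname{cov}(A,B)$. Constants $c,C$ may change from line to line, and depend at most on the exponents $p,u,\theta$.

**Lemma 2.1.** *The following facts are known.*

1. *(Grünbaum's inequality; see [13].) For a probability measure with log-concave density, a half-space whose boundary contains the centroid has measure at most $1-1/e$.*
2. *([19].) For centered jointly Gaussian variables, $\mathbb P(\max_i|G_i|\le a)\ge\prod_i\mathbb P(|G_i|\le a)$.*
3. *([2].) If $Y$ has density $e^{-U}$ and $U-|\cdot|^2/2$ is convex, then $\operatorname{Var}h(Y)\le\mathbb E|\nabla h(Y)|^2$ for Lipschitz $h$.*
4. *(Dudley's inequality; see [25].) If $0\in A\subset rB_2^k$ and $\mathbb Ee^{\langle a,Z\rangle}\le e^{4|a|^2}$ for all $a$, then*
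$$\Bigl\|\sup_{x\in A}\langle Z,x\rangle\Bigr\|_{L^2}\le C\int_0^r\sqrt{\log\operatorname{cov}(A,tB_2^k)}\,dt.$$
5. *(See [13].) If a real variable $Y$ has log-concave density and $\mathbb P(|Y-b|\le a)\ge1/2$, then $\mathbb E|Y-b|\le Ca$.*

**Lemma 2.2** ([24]). *If $L\subset\mathbb R^k$ is a convex body and $\operatorname{vol}(L/10)\ge1$, then some coordinate projection of $L$ contains at least $\operatorname{vol}(L/10)$ cells of the integer lattice.*

**Lemma 2.3** ([18, Corollary 7.16]). *Let $0<u<2$. For every symmetric compact convex $D\subset\mathbb R^k$ there is a centered ellipsoid $\mathcal E\subset\operatorname{span}D$ such that*
$$\max\{\operatorname{cov}(D,t\mathcal E),\operatorname{cov}(\mathcal E,tD)\}\le\exp(Ckt^{-u})\qquad(t\ge1).$$

The next two lemmas connect cubes with volumes and random processes. They are in the spirit of the Hilbert space estimates of Milman and Pisier [15].

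**Lemma 2.4.** *Let $L\subset\mathbb R^k$ be compact and convex. Let $\mathcal E$ be the ellipsoid of Lemma 2.3 for $L-L$, with semiaxes $\sqrt k\,a_1\ge\dots\ge\sqrt k\,a_k\ge0$. Put $V(\delta)=\max_I\delta^{-|I|}\operatorname{vol}(P_IL)$.*

(a) *$C^{-k}V(\delta)\le\prod_i\max\{1,a_i/\delta\}\le C^kV(\delta)$.*

(b) *If no $P_IL$ with $|I|>k/8$ contains a cube of side $\delta$, then at most $k/4$ of the $a_i$ exceed $C\delta$.*

(c) *If $u=1$ and some $P_IL$ with $|I|=l\ge1$ contains a cube of side $\delta$, then $a_{\lceil l/2\rceil}\ge c(l/k)^{3/2}\delta$.*

*Proof.* (a) Adding coordinate segments one at a time gives
$$\operatorname{vol}(L+[0,\delta]^k)=\sum_I\delta^{k-|I|}\operatorname{vol}(P_IL).$$
This lies between $\delta^kV(\delta)$ and $(2\delta)^kV(\delta)$. By the Rogers–Shephard inequality $\operatorname{vol}(A-A)\le4^k\operatorname{vol}A$, it is within a factor $4^k$ of $\operatorname{vol}(L-L+[-\delta,\delta]^k)$.

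The sets $L-L$ and $\mathcal E$ cover each other with $C^k$ translates, and so do $[-1,1]^k$ and $\sqrt kB_2^k$. Hence the last volume is within a factor $C^k$ of $\operatorname{vol}(\mathcal E+\delta\sqrt kB_2^k)$, and so of $\prod_i\max\{a_i,\delta\}$.

(b) Apply Lemma 2.2 to the sets $P_IL/\delta$. For $t\ge1$ we obtain
$$V(\delta)\le10^k\max_{|I|\le k/8}\delta^{-|I|}\operatorname{vol}(P_IL)\le10^kt^{k/8}V(t\delta).$$
If more than $k/4$ of the $a_i$ exceed $t\delta$, then (a) gives $t^{k/4}\le C^kt^{k/8}$. Thus $t$ is bounded by a constant.

(c) Choose a subspace of $\mathbb R^I$, of dimension $r\ge l/2$, orthogonal to the first $\lceil l/2\rceil-1$ axes of $\mathcal E$. The projection of the cube onto it has volume at least $\delta^r$, by the Cauchy–Binet formula. Since $e^{Cl}$ translates of $(k/l)\mathcal E$ cover $L$,
$$\delta^r\le e^{Cl}\Bigl(\frac kl\sqrt k\,a_{\lceil l/2\rceil}\frac C{\sqrt r}\Bigr)^r.$$
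Taking $r$th roots proves (c). ∎

**Lemma 2.5.** *Let $0<\theta<1$, and let $L$ satisfy the hypothesis of Lemma 2.4(b). There is a subspace $F_0$ of codimension at most $k/4$ with the following property. If $P$ is the orthogonal projection onto a subspace of $F_0$, and $Z$ is as in Lemma 2.1(4), then*
$$\mathbb E\sup_{x\in P(L-L)}\bigl(\langle Z,x\rangle-\tfrac12|x|^2\bigr)\le Ck\delta^\theta.$$

*Proof.* Take $u=2\theta/(2-\theta)$. Let $F_0$ be spanned by the axes of $\mathcal E$ with $a_i\le C\delta$, and put $D=P(L-L)$. Then $P\mathcal E\subset C\delta\sqrt kB_2^k$. Lemma 2.3, together with $\operatorname{cov}(\mathcal E,t\mathcal E)\le(3/t)^k$ for $t\le1$, gives
$$\log\operatorname{cov}(D,tB_2^k)\le Ck(\delta\sqrt k/t)^u\qquad(t>0).$$
Put $r^2=k\delta^\theta$ and $Q=\sup\{\langle Z,x\rangle:x\in D,\ |x|\le r\}$. Lemma 2.1(4) gives $\|Q\|_{L^2}\le Cr^2$. By convexity, $\langle Z,x\rangle\le Q\max\{1,|x|/r\}$ on $D$. The supremum in the statement is therefore at most $Q+Q^2/(2r^2)$, whose mean is at most $Cr^2$. ∎

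## 3. Algorithm and convergence analysis

For a compact convex subset $L$ of a Euclidean space $E$, the *Wills functional* is
$$W(L)=(2\pi)^{-\dim E/2}\int_Ee^{-\operatorname{dist}(y,L)^2/2}\,dy\ \ge1.$$
This formula is due to Hadwiger [8]; see [16] for the relation with metric entropy. Both the distance and the measure $dy$ depend on the Euclidean norm.

The following algorithm works in any real Banach space. It submits points $z_t\in K$ to an oracle, which returns arbitrary functionals $g_t\in B^*$.

**Algorithm 1**

**Initialization.** Put $\gamma=\varepsilon/7$. Let $K_0\subset K$ be the convex hull of a finite $\gamma$-net of $K$. Translate so that $0\in K_0$, and put $E=\operatorname{span}K_0$. Among the Euclidean norms $|\cdot|\ge\|\cdot\|$ on $E$, choose one that minimizes $W(K_0/\gamma)$. Let $\mu$ be the probability measure on $E$ with density proportional to
$$\exp\Bigl(-\min_{x\in K_0}|y-x|^2/2\gamma^2\Bigr).$$
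Put $H_1=E$ and $n=1+\lfloor\log_{3/2}W(K_0/\gamma)\rfloor$. For $t=1,\dots,n$, do the following.

**Step 1.** Compute the centroid $c_t$ of $\mu$ conditioned on $H_t$.

**Step 2.** If some $z_t\in K$ satisfies $\|z_t-c_t\|<4\gamma$, submit it and receive $g_t$. Otherwise choose $g_t\in B^*$ with $g_t(c_t-x)\ge4\gamma$ for all $x\in K$.

**Step 3.** Put $H_{t+1}=\{y\in H_t:g_t(y-c_t)\le0\}$.

**Theorem 3.1.** *Let $X$ be a real Banach space, let $0<p<1$, and suppose that $\sum_kf_k^p<\infty$. Then Algorithm 1 is well defined and makes at most $1+C_pS_p(\varepsilon)$ queries. Whatever the answers are, for every $x\in K$ there is a query $z_t$ with*
$$g_t(z_t-x)\le\varepsilon.\tag{3}$$

*Proof.* **The set $K$ is compact.** Otherwise there are $\rho>0$ and points $x_0,x_1,\ldots\in K$, each at distance more than $\rho$ from the affine hull of its predecessors. By the Hahn–Banach theorem there are $g_i\in B^*$ with $g_i(x_i-x_0)\ge\rho$ and $g_i(x_j-x_0)=0$ for $j<i$. Thus $(g_1,\dots,g_k)(K)$ contains a simplex of volume at least $(\rho/k)^k$.

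Put $\delta=\rho/(20k)$. By Lemma 2.2, a coordinate projection of some rank $l$ contains $2^k$ nonoverlapping cubes of side $\delta$. Then $f_l\ge\delta$, so $l=O(k^p)$. We also have $2^k\le(f_1/\delta)^l$, which is impossible for large $k$.

The net therefore exists. The case $E=\{0\}$ is trivial, so we exclude it. The minimizing norm also exists. Indeed, the unit balls of the competing norms form a bounded family of ellipsoids, and $W(L)\ge(2\pi)^{-\dim E/2}\operatorname{vol}L$ tends to infinity when they degenerate.

**Optimality conditions.** For $s\in\mathbb R$, let $F(s)$ be the minimum of $\log W(e^sK_0)$ over the competing norms. Fix $s$, put $L=e^sK_0$, and use orthonormal coordinates for a minimizing norm. The restriction to $E$ of any $g\in B^*$ is then a vector with $|g|\le1$.

Let $\Pi$ be the metric projection onto $L$, and let $U=\frac12\operatorname{dist}(\cdot,L)^2$. Then $\nabla U=I-\Pi$. The derivative $\nabla\Pi$ exists almost everywhere, is symmetric, and satisfies $0\preceq\nabla\Pi\preceq I$. Let $Y$ have density proportional to $e^{-U}$. Integration by parts gives
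$$M:=\mathbb E\,\nabla\Pi(Y)=\mathbb E\bigl[\Pi(Y)\nabla U(Y)^{\mathsf T}\bigr].$$
Since $L$ has interior points, $0\prec M\preceq I$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $M$, followed by zeros, and let $\nu=\operatorname{tr}M$.

For a symmetric matrix $H$, differentiation under the integral gives
$$\frac d{dt}\log W((I+tH)L)\Big|_{t=0}=\mathbb E\langle\nabla U(Y),H\Pi(Y)\rangle=\operatorname{tr}(HM).\tag{4}$$

Call $h\in B^*$ a *contact functional* if $|h|=1$. Suppose that $h^{\mathsf T}Hh<0$ for all contact functionals. By compactness, $|(I+tH)^{-1/2}\cdot|$ is a competing norm for small $t>0$. Minimality and (4) then give $\operatorname{tr}(HM)\le0$. As in the proof of John's theorem [9], separation shows that $M$ lies in the closed convex cone generated by the matrices $hh^{\mathsf T}$. Thus
$$M=\sum_j\nu_jh_jh_j^{\mathsf T},\qquad h_j\in B^*,\quad\nu_j\ge0,\quad\sum_j\nu_j=\nu.\tag{5}$$

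**Two random vectors.** Let $G$ be a standard Gaussian vector independent of $Y$. Define
$$\xi=\Pi(Y)-\mathbb E[\Pi(Y)\mid Y-G],\qquad Z=\nabla U(Y)+G.$$
Clearly $\xi\in L-L$. We claim that
$$\mathbb E\,\xi Z^{\mathsf T}=M,\qquad\mathbb E\,\xi\xi^{\mathsf T}\preceq M,\qquad\mathbb Ee^{\langle a,Z\rangle}\le e^{|a|^2}.\tag{6}$$

Given $Y-G=w$, the density of $Y$ is proportional to $\exp(-U(y)-|y-w|^2/2)$. The vector $Z$ is the gradient of this potential at $Y$, so its conditional mean is zero. Hence $\mathbb E\,\xi Z^{\mathsf T}=\mathbb E\,\Pi(Y)Z^{\mathsf T}=M$.

Applying Lemma 2.1(3) conditionally gives
$$\mathbb E\langle a,\xi\rangle^2\le\mathbb E|\nabla\Pi(Y)a|^2\le a^{\mathsf T}Ma.$$
Finally, $U(y-a)\le U(y)-\langle a,\nabla U(y)\rangle+|a|^2/2$. Integrating $e^{-U(y-a)}$ gives $\mathbb Ee^{\langle a,\nabla U(Y)\rangle}\le e^{|a|^2/2}$. This proves (6).

**A bound for $\nu$.** Put
$$d=d(s)=\sum_k\min\{1,(e^sf_k)^p\}>0,\qquad\theta=\frac{1+p}2,\qquad\beta=\frac\theta p>1.$$
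We first show that
$$b_k:=\frac1\nu\sum_{i\ge k}\lambda_i^2\le C\Bigl(\frac{8d}k\Bigr)^\beta\qquad(k\ge8d).\tag{7}$$

Assume that $b_k>0$. Choose $g_1,\dots,g_k\in B^*$ to maximize the determinant of $R=\Gamma M\Gamma^{\mathsf T}$, where $\Gamma=(g_1,\dots,g_k)$. This determinant is positive. For every subspace $E'$ of dimension $k-1$, (5) gives
$$\sum_j\nu_j\operatorname{dist}(M^{1/2}h_j,E')^2=\operatorname{tr}(P_{E'^\perp}M^2)\ge\nu b_k.$$
By maximality, each $M^{1/2}g_i$ is therefore at squared distance at least $b_k$ from the span of the others. The diagonal entries of $R^{-1}$ are the reciprocals of these squared distances, so
$$\operatorname{tr}R^{-1}\le k/b_k.$$

Let $l=\lfloor k/8\rfloor+1>d$. Since the shattering numbers are nonincreasing, $(e^sf_l)^p\le d/l<8d/k$. Thus Lemma 2.5 applies to $\Gamma L$ with $\delta=(8d/k)^{1/p}$, and supplies a subspace $F_0$.

As $\operatorname{tr}\Gamma\Gamma^{\mathsf T}\le k$, the eigenvectors of $\Gamma\Gamma^{\mathsf T}$ with eigenvalue at most $4$ span a subspace of codimension at most $k/4$. Let $P$ be the orthogonal projection onto its intersection with $F_0$. Then $\operatorname{tr}P\ge k/2$. By (6), the vector $P\Gamma Z$ satisfies the moment condition of Lemma 2.1(4).

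The Cauchy–Schwarz inequality gives $(\operatorname{tr}P)^2\le\operatorname{tr}(PR)\operatorname{tr}R^{-1}$, so $\operatorname{tr}(PR)\ge kb_k/4$. From (6) and Lemma 2.5 we obtain
$$\frac{kb_k}8\le\frac12\operatorname{tr}(PR)\le\mathbb E\Bigl[\langle P\Gamma Z,P\Gamma\xi\rangle-\frac12|P\Gamma\xi|^2\Bigr]\le Ck\delta^\theta.$$
This is (7).

For $k\ge8d$ it follows that
$$\sum_{k\le i<2k}\lambda_i\le\sqrt{k\nu b_k}\le C\sqrt{\nu d}\,\Bigl(\frac{8d}k\Bigr)^{(\beta-1)/2}.$$
Sum over $k=2^j\lceil8d\rceil$, $j\ge0$, and use $\lambda_i\le1$ for the remaining indices. We get $\nu\le8d+C\sqrt{\nu d}$, and hence $\nu\le C_pd(s)$.

**The number of steps.** By (4), $F$ is a minimum of functions with Lipschitz constant $\dim E$, and $F'(s)\le\nu\le C_pd(s)$ wherever the derivative exists. Also $F(s)\to0$ as $s\to-\infty$. Using $\min\{1,y\}\le2y/(1+y)$, we find
$$\log W(K_0/\gamma)\le C_p\int_{-\infty}^{-\log\gamma}d(s)\,ds\le\frac{2C_p}pS_p(\gamma)\le\frac{14C_p}pS_p(\varepsilon).$$

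**Accuracy.** Fix $x\in K$, and choose $x'\in K_0$ with $\|x-x'\|\le\gamma$. Suppose that $g_t(c_t-x')>2\gamma$ for all $t\le n$. Then no $g_t$ vanishes on $E$, so $\mu(H_{n+1})\le(1-1/e)^n$ by Lemma 2.1(1).

On the other hand, $H_{n+1}$ contains every $y\in E$ with $\max_t|g_t(y-x')|\le2\gamma$. The measure $\mu$ dominates $1/W(K_0/\gamma)$ times the Gaussian measure with mean $x'$ and covariance $\gamma^2I$. Since $|g_t|\le1$, Lemma 2.1(2) gives
$$\mu(H_{n+1})\ge0.95^n/W(K_0/\gamma).$$
Hence $(3/2)^n\le W(K_0/\gamma)$, contrary to the choice of $n$.

So $g_t(c_t-x)\le3\gamma$ for some $t$. By Step 2 a query was made at this step, and $g_t(z_t-x)\le7\gamma=\varepsilon$. ∎

**Theorem 3.2.** *If $X$ is smooth and reflexive, then (2) holds for all $\varepsilon>0$ and $0<p<1$.*

*Proof.* **Upper bound.** We may assume that $S_p(\varepsilon)<\infty$. Run Algorithm 1, and stop when a query has residual at most $\varepsilon$. At any other query $z$, choose $i$ attaining $\operatorname{res}(z)$ and answer
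$$g=\operatorname{sign}(\zeta_i)\,J(z-T_iz)/\|z-T_iz\|.\tag{8}$$
Then $g(z-x)\ge\operatorname{res}(z)>\varepsilon$ for every common fixed point $x$. By (3), the algorithm must stop.

**Lower bound.** Write $N=N(K,\varepsilon)$. We may assume that an algorithm never repeats a query. We use the following observation.

> $(*)$ Let $a>\varepsilon$. Suppose that any $n$ successive queries $z_t\in X$ can be answered by $g_t\in B^*$ so that, at the end, some $x\in K$ satisfies $g_t(z_t-x)\ge a$ for all $t$. Then $N>n$.

To see this, normalize the $g_t$, and use reflexivity and smoothness to choose unit vectors $u_t$ with $Ju_t=g_t$. Put $Tz_t=z_t-au_t$, and $Tz=x$ at all other points. Then $T$ is $1$-generalized demimetric and $\operatorname{Fix}T=\{x\}$. Moreover $I-T$ is demiclosed at zero, and every query has residual $a$.

Let $n_0$ be the number of indices with $f_k>2\varepsilon$. We may assume that $n_0\ge1$. For each $k\le n_0$, some $\Gamma K$ contains a cube with center $y$ and side $2a>2\varepsilon$. Answer $z_t$ by $g_t$ if $g_t(z_t)\ge y_t$, and by $-g_t$ otherwise. A preimage of a suitable vertex satisfies $(*)$. Thus $N\ge n_0$, and we may assume that $n_0<\infty$.

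Next we show that, for every $L=\Gamma K$ and an absolute constant $C_1$,
$$N\ge\log_4V(C_1\varepsilon),\tag{9}$$
with $V$ as in Lemma 2.4. Suppose that, for the uniform distribution on a convex body in $\mathbb R^l$, every coordinate has interquartile range less than $4\varepsilon$. By Lemma 2.1(5) and Markov's inequality, half of the volume lies in an $\ell_1$-ball of radius $C\varepsilon l$. So the body has volume less than $(C_1\varepsilon)^l$.

A body of volume at least $(C_1\varepsilon)^l$ therefore has two parts $\{y_i\le b-2\varepsilon\}$ and $\{y_i\ge b+2\varepsilon\}$, each containing at least a quarter of the volume. If $g_i(z)\ge b$, answer the query $z$ by $g_i$ and keep the first part. Otherwise answer by $-g_i$ and keep the second. Start from a projection $P_IL$ attaining $V(C_1\varepsilon)$ and repeat. Then $(*)$ gives (9).

For each $l=1,2,4,\ldots\le n_0$, choose $l$ functionals whose image of $K$ contains a cube of side $f_l/2$. Let $\Gamma$ consist of all these functionals, of which there are fewer than $2n_0$. For $i\le n_0/4$, apply Lemma 2.4(c) with the dyadic $l\in[2i,4i)$. This gives $a_i\ge c(i/n_0)^{3/2}f_{4i}$. By Lemma 2.4(a) and $\sum_{i\le n_0}\log(n_0/i)\le n_0$,
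$$\log V(C_1\varepsilon)\ge\sum_{i\le n_0/4}\log(f_{4i}/\varepsilon)-Cn_0.$$
Also $\log V(C_1\varepsilon)\ge\log(f_1/\varepsilon)-C$. Together with (9) and $N\ge n_0$, these inequalities give
$$\sum_{k\le n_0}\log\frac{f_k}\varepsilon\le3\log\frac{f_1}\varepsilon+4\sum_{i\le n_0/4}\log\frac{f_{4i}}\varepsilon\le CN.\qquad∎$$

**Corollary 3.3.** *Let $X$ be smooth and reflexive. Suppose that $l^\alpha f_l\le Ak^\alpha f_k$ whenever $k\le l$, where $\alpha>1$. Then, with constants depending only on $A$ and $\alpha$,*
$$N(K,\varepsilon)\asymp1+\sum_k\log_+(f_k/\varepsilon).$$

*Proof.* Take $p=(1+1/\alpha)/2$, and let $n$ be the number of indices with $f_k>4\varepsilon$. The hypothesis gives $\sum_{k>n}(f_k/\varepsilon)^p=O(n+1)$. Hence $S_p(\varepsilon)=O\bigl(1+\sum_k\log_+(f_k/2\varepsilon)\bigr)$. Now use (2), $N\ge1$, and $p\sum_k\log_+(f_k/\varepsilon)\le S_p(\varepsilon)$. ∎

**Remark 1.** If $K$ has dimension $d$ and diameter one, then $f_k=0$ for $k>d$. In this case (2) contains the classical bound $O(d\log(1/\varepsilon))$.

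## 4. Applications

### 4.1. Systems of monotone inclusions and common fixed points

Let $X$ be a Hilbert space, and consider (1). Let $A_i$ be $L_i$-Lipschitz with $L_i>0$, and put $r_i=1/(2L_i)$. Tseng's mapping $U_i$ is defined by
$$u=(I+r_iB_i)^{-1}(z-r_iA_iz),\qquad U_iz=u+r_i(A_iz-A_iu).$$
The vector $v=z-U_iz$ satisfies $v\in r_i(A_i+B_i)u$ and $\|v-(z-u)\|\le\frac12\|z-u\|$. Hence $\operatorname{Fix}U_i=(A_i+B_i)^{-1}(0)$, and for $x$ in this set,
$$2\langle v,z-x\rangle\ge2\langle v,z-u\rangle\ge\|v\|^2.$$
So $U_i$ is $2$-generalized demimetric. Since $\|z-u\|\le2\|v\|$ and $A_i+B_i$ is maximal monotone, $I-U_i$ is demiclosed at zero. Let $\operatorname{res}$ refer to the family of all $T_i$ and $U_i$.

**Theorem 4.1.** *Suppose that $\Omega\cap K\ne\emptyset$ and that $\sum_kf_k^p<\infty$ for some $p\in(0,1)$. Let $\phi:X\to X$ be a contraction, put $h=I-\phi$, and let $\varepsilon_n\downarrow0$. For each $n$, run Algorithm 1 with accuracy $\varepsilon_n$, using the following answers.*

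- *If $\operatorname{res}(z)>\varepsilon_n$, answer by (8).*
- *Otherwise add $z$ to an initially empty list $Z_n$, and answer by $h(z)/\|h(z)\|$, or by $0$ if $h(z)=0$.*

*Let $x_n$ minimize $\max_{z'\in Z_n}\langle h(z),z-z'\rangle$ over $z\in Z_n$. Then $x_n$ is found with at most $1+C_pS_p(\varepsilon_n)$ queries, and $\operatorname{res}(x_n)\le\varepsilon_n$. The sequence $\{x_n\}$ converges strongly to the unique point $x^*=P_{\Omega\cap K}\phi(x^*)$.*

*Proof.* The set $\Omega\cap K$ is closed and convex [22], so $x^*$ exists and $\langle h(x^*),x-x^*\rangle\ge0$ on this set. Let $y_n$ be a query satisfying (3) for $x^*$. It must belong to $Z_n$, so $x_n$ is defined.

By demiclosedness, every weak cluster point of a sequence $z_n\in Z_n$ lies in $\Omega\cap K$. Therefore
$$\liminf_n\min_{z\in Z_n}\langle h(x^*),z-x^*\rangle\ge0.\tag{10}$$
If $b$ is the contraction constant, then
$$(1-b)\|y_n-x^*\|^2\le\varepsilon_n\|h(y_n)\|-\langle h(x^*),y_n-x^*\rangle,$$
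so $y_n\to x^*$. By (10), $\eta_n=\max_{z\in Z_n}\langle h(y_n),y_n-z\rangle$ tends to zero. The choice of $x_n$ gives
$$(1-b)\|x_n-y_n\|^2\le\langle h(x_n),x_n-y_n\rangle+\langle h(y_n),y_n-x_n\rangle\le2\eta_n.\qquad∎$$

**Remark 2.** Taking the $B_i$ to be normal cones gives common solutions to variational inequalities. Under the hypothesis of Corollary 3.3, the number of queries is optimal in order for the class (1), as the case $A_i=B_i=0$ shows. We do not claim optimality for subclasses, such as a single monotone inclusion.

### 4.2. Convex minimization

Let $\operatorname{err}_n(K)$ be the deterministic minimax error for minimizing a convex $1$-Lipschitz function $\Phi:X\to\mathbb R$ over $K$. The algorithm makes $n$ calls to an oracle that returns the value and an arbitrary subgradient.

**Theorem 4.2.** *Let $X$ be any real Banach space and let $\alpha>1$. Then*
$$\operatorname{err}_n(K)=O(n^{-\alpha})\quad\Longleftrightarrow\quad f_n(K)=O(n^{-\alpha}).$$
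*Moreover, $f_n(K)\asymp n^{-\alpha}$ implies $\operatorname{err}_n(K)\asymp n^{-\alpha}$.*

*Proof.* If $f_n=O(n^{-\alpha})$ and $1/\alpha<p<1$, then $S_p(\varepsilon)=O(\varepsilon^{-1/\alpha})$. Run Algorithm 1 with subgradients as answers. By (3), the query with the least value has error at most $\varepsilon$.

It remains to recall the lower bound $\operatorname{err}_n\ge f_{n+1}/2$; compare [20]. Let $\Gamma K\supset y+[-a,a]^{n+1}$, and treat the output as a last query. At the query $z_t$, choose an unused index $i_t$ and a sign $\sigma_t$ that maximize $\sigma_t(g_{i_t}(z_t)-y_{i_t})$. Return this nonnegative value and the functional $\sigma_tg_{i_t}$. All the answers are consistent with $\Phi=\max_t\sigma_t(g_{i_t}-y_{i_t})$, and $\inf_K\Phi\le-a$. ∎

## 5. Examples

Example 5.1 evaluates the bounds for classes of functions. Examples 5.2 and 5.3 limit the possible improvements of (2). In these last two examples, the space carries an $\ell_r$-norm with $r<\infty$ so large that $\|\cdot\|_\infty\le\|\cdot\|_r\le2\|\cdot\|_\infty$. It is then smooth and reflexive.

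**Example 5.1.** Let $K$ be an ellipsoid in a Hilbert space with semiaxes $\sigma_1\ge\sigma_2\ge\cdots$. An inscribed cube and Hadamard's determinant inequality give
$$2\sigma_k/\sqrt k\le f_k\le C(\sigma_1\cdots\sigma_k)^{1/k}/\sqrt k.$$
For the unit ball of $H^s([0,1]^d)$ in $L^2$, we have $\sigma_k\asymp k^{-s/d}$. Hence, for $s>d/2$,
$$N(K,\varepsilon)\asymp\varepsilon^{-2d/(2s+d)},\qquad\operatorname{err}_n(K)\asymp n^{-1/2-s/d}.$$
The second rate was obtained in [4], up to logarithms, for the complementary range $0<s\le d/2$. For $\sigma_k=e^{-k}$, (2) gives $N(K,\varepsilon)\asymp\log^2(1/\varepsilon)$ as $\varepsilon\to0$.

For a non-Hilbertian case, let $K\subset C[0,1]$ consist of the convex $1$-Lipschitz functions bounded by one. Its $\delta$-entropy is $O(\delta^{-1/2})$ by [3], so $f_k=O(k^{-2})$. Conversely, perturb the values of $t^2/4$ at the nodes $i/k$ by at most $1/(8k^2)$ and interpolate linearly. The resulting functions lie in $K$. Thus $f_k\asymp k^{-2}$ and $\operatorname{err}_n(K)\asymp n^{-2}$.

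**Example 5.2.** *The upper bound in (2) is false for every $p>1$.*

Let $K=\{x:1\ge x_1\ge\dots\ge x_d\ge0\}$, where $d=2^n-1$. Its vertices are the $2^n$ nonincreasing zero–one vectors. At each query, choose a coordinate $i$ that splits the remaining vertices equally. Keep those with $x_i=0$ if $z_i\ge1/2$, and the others otherwise. By $(*)$, $N(K,1/4)>n$.

Now fix $\Gamma=(g_1,\dots,g_k)$. The images of the successive vertices form a path of $\ell_\infty$-length at most $2k$. So they have a $1/k$-net with at most $2k^2+1$ points. Rounding coordinates shows that each $x\in K$ is within $2/j$ of an average of $j$ vertices. Hence $\Gamma K$ is covered by $(2k^2+1)^j$ cubes of side $4/j+2/k$.

For large $k$ and $j=\lfloor ck/\log(2k)\rfloor$, this number is less than $2^k$. It follows that $f_k\le C\log(2k)/k$, uniformly in $n$. Thus $S_p(1/4)$ stays bounded as $n\to\infty$ when $p>1$.

**Example 5.3.** *For every prime $q\ge3$ there is a polytope $K_q$, in a finite-dimensional $\ell_r$ space with unit ball $B$, such that for every $\delta\in(0,1)$,*
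$$\log\operatorname{cov}(K_q,\delta B)\le C_\delta\,q^3\log^2q,\qquad\text{while}\qquad N(K_q,1/4)>q^4-q.\tag{11}$$

The construction uses a low-rank approximation of the identity obtained from a code, as in [1]. The covering argument combines Maurey's sampling method (see [5]) with a decomposition into heavy and light vertices, similar to that in [11].

*Construction.* Let $\mathcal P$ be the set of the $q^3$ polynomials of degree at most two over $\mathbb F_q$. Define matrices indexed by $\mathcal P$ by
$$R_{ij}=q^2\,\#\{a\in\mathbb F_q:i(a)=j(a)\},\qquad D=q^3I-R.$$
All entries of $D$ lie in $[-2q^2,0]$. For any vector $v$, the product $Rv$ is determined by the $q^2$ sums $\sum_{i(a)=b}v_i$, where $a,b\in\mathbb F_q$.

Consider the tree of words over $\mathcal P$ of length at most $q$. For a probability distribution $\rho$ on its leaves, let $\rho(w)$ be the mass of the leaves that extend $w$. For each word of length $|w|<q$, put $\rho_w=(\rho(wi))_{i\in\mathcal P}$ and
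$$x(\rho)_w=R\sum_{|w'|=|w|}\rho_{w'}+D\rho_w\ \in\mathbb R^{\mathcal P}.\tag{12}$$
Let $K_q$ be the set of all vectors $x(\rho)$. If $\rho$ is concentrated on a leaf that extends $wi$, then $x(\rho)_w=q^3e_i$.

*The number of queries.* The functionals
$$g_{w,j}(x)=\tfrac12\Bigl(x_{w,j}-q^{-3}\sum_ix_{w,i}\Bigr)$$
belong to $B^*$, and $\sum_jg_{w,j}=0$. Start with the empty word $w$. Answer a query $z$ by some $g_{w,j}$ with $g_{w,j}(z)\ge0$, and mark the letter $j$ at $w$. When only one letter $i$ is unmarked, pass to $wi$.

This can be continued for $q(q^3-1)$ queries. A leaf that avoids all the marks gives a point of $K_q$ at which every functional used equals $-1/2$. So $(*)$ proves the second inequality in (11).

*The entropy.* Call $w$ *heavy* if $\rho(w)\ge\delta/q^2$. The heavy words form a subtree with $O(q^3/\delta)$ vertices. For a heavy word $w$ that is not a leaf, let $v_w$ be the part of $\rho_w$ carried by the children that are not heavy, and let $m_w=\|v_w\|_1$. Each branch leaves the subtree at most once, so $\sum_wm_w\le1$.

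Record the following data, rounding real numbers to precision $\delta q^{-6}$.

1. The first term of (12) for each of the $q$ levels. This takes $q^3$ numbers.
2. The heavy subtree and its masses.
3. For the at most $q$ heavy words with $m_w\ge1/q$, the $q^2$ sums that determine $Rv_w$, and the entries of $q^3v_w$ that exceed $\delta$. There are at most $q^3/\delta$ such entries in all.
4. For heavy words with $0<m_w<1/q$, the number $m_w$ and a list of $\lceil C\delta^{-2}q^4m_w^2\log q\rceil$ columns of $D$. The list is chosen so that $m_w$ times its average is within $\delta$ of $Dv_w$ in $\ell_\infty$.

The list in item 4 exists by Hoeffding's inequality and a union bound, on sampling columns according to $v_w/m_w$. Since $\sum m_w^2\le1/q$ over these words, we record $O_\delta(q^3\log q)$ items in total. Each takes $O_\delta(\log q)$ bits.

If $w$ is not heavy, then $\|D\rho_w\|_\infty\le2\delta$. The data therefore determine $x(\rho)$ to within $C\delta$. Rescaling $\delta$ completes the proof of (11). ∎

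**Remark 3.** A sequentially shattered tree of depth $n$ at scale $3\delta$ yields $2^n$ points at mutual distance at least $3\delta$. So the sequential fat-shattering dimension of $K_q$ at any fixed scale is also $O(q^3\log^2q)$. Since $\operatorname{diam}K_q=O(q^3)$, we have
$$\sum_k\log_+(f_k/\delta)=O_\delta(q^3\log^3q).$$
Thus the formula of Corollary 3.3 can fail by a power without its decay hypothesis, even if $\varepsilon$ is changed by a constant factor. The shattering numbers below scale $\varepsilon$ cannot be omitted from the upper bound in (2). This example concerns the fixed point problem, and we make no corresponding claim for convex minimization.
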